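\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand\lang{\mathcal{L}}
\newcommand\TPinf{\mathtt{TPinf}}
\newcommand\CTPinf{\mathtt{CTPinf}}
\newcommand\cl{\mathit{cl}}
\newcommand\out{\mathit{out}}
\newcommand\N{\mathbb{N}}

\title{Least Conjunctive Solvable Tuple Patterns\\ and the Limits of Their Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solvable tuple patterns (STPs), introduced by Kobayashi, Sato, Shinohara, and Yoshinaka, express relations between lists. A minimal STP for given positive samples can be found in polynomial time, but the known algorithm for the least conjunction of STPs takes exponential time. We determine how far it can be improved. For data of arity $n$ and size $N$, we compute the least conjunction in time $N^{O(n^2)}$, and we prove unconditionally that the exponent is optimal up to a constant factor. For unbounded arity, deciding whether a given STP already is the least conjunction is coNP-complete, even for two samples, and a conjunction of two STPs may need exponentially many samples to be determined. We also settle a question that Kobayashi et al.\ left open: solvability of multiset and set patterns is NP-complete. With numbers written in binary, it is NP-complete even to decide whether a $16\times16$ matrix is a product of elementary matrices $I+E_{ij}$.
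\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Background}

A tuple pattern such as $(x,y,xy)$ describes a relation between lists, in this case the one computed by list concatenation. Kobayashi et al.~\cite{STP} singled out the \emph{solvable} tuple patterns (STPs) and built a successful Horn clause solver on them. STPs are easy to guess from test runs. The algorithm $\TPinf$ of~\cite{STP} finds a minimal STP for given samples in polynomial time, and two well-chosen samples determine any STP.

A minimal STP need not be the least one. To compute strongest invariants, Kobayashi et al.\ therefore use conjunctions of STPs (CSTPs). Their algorithm $\CTPinf$ obtains the least CSTP by collecting every possible output of $\TPinf$. The following OCaml program shows what this can cost:
\begin{quote}
\begin{verbatim}
let rec rep m l = if m = 0 then [] else l @ rep (m-1) l
let f l1 l2 = rep 20 (l1 @ l2)
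\end{verbatim}
\end{quote}
Two tests of \texttt{f} give the samples $(a,\epsilon,a^{20})$ and $(\epsilon,b,b^{20})$. From them $\TPinf$ can infer $(x,y,w)$ for every word $w$ with twenty $x$'s and twenty $y$'s, so $\CTPinf$ returns $\binom{40}{20}$ conjuncts. Yet two of them, $(x,y,xy(xy)^{19})$ and $(x,y,yx(xy)^{19})$, force $xy=yx$ and imply all the others.

One may thus hope that the exponential cost comes only from exhaustive search, and that CSTPs share the good properties of STPs. A similar hope arises for the multiset version of STPs, which is used to verify sorting programs. There $\TPinf$ can return a non-minimal pattern, and it was left open whether solvability is decidable in polynomial time~\cite[Appendix~A.2.2]{STP}.

\subsection{Our Approach}

The algorithm $\TPinf$ repeatedly removes one column of the data from an end of another. We regard it as a nondeterministic machine whose program is the data.

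For the upper bound, we show that $O(n^2)$ counters determine the state of this machine, where $n$ is the arity. It then suffices to keep one run through each transition.

For the matching lower bound, many different runs are not enough, as the example above shows. The constraints that they impose must not follow from one another. We make the machine choose $k$ polynomials of degree at most $k$, using only $O(k)$ columns. A complete run imposes a linear inequality on list lengths, whose coefficients include the value of each polynomial at a distant point and the square of that value. These inequalities are tangent to a paraboloid, so none of them is redundant.

For the hardness results, we use the fact that a removal cannot be undone. Even when all reductions of a pattern lead to the same result, it can be hard to tell which tuples occur on the way.

\subsection{Contributions and the Organization of This Paper}

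Let $N$ be the size of the data. Our results hold over any alphabet with at least two letters. We do not treat the extension of STPs with reversal.
\begin{itemize}
\item The least CSTP can be computed in time $N^{O(n^2)}$, which is polynomial for each fixed arity. For arity $19k+5$ it can require $\Omega(N^{k(k+1)/3})$ conjuncts, so the optimal exponent is $\Theta(n^2)$ (Theorems~\ref{th:upper} and~\ref{th:lower}).
\item For unbounded arity, deciding whether an STP is the least CSTP for two given samples is coNP-complete (Theorem~\ref{th:conp}). Unless $\mathrm{P}=\mathrm{NP}$, the least CSTP cannot be computed in time polynomial in the sizes of the input and the smallest correct output.
\item Some conjunction of two STPs, of total size $O(k)$, is not determined by fewer than $2^{k-1}$ samples (Theorem~\ref{th:samples}).
\item Solvability of multiset and set patterns is NP-complete, and finding a minimal solvable one is NP-hard. For multisets with multiplicities in binary, solvability is NP-hard already at arity $16$ (Theorems~\ref{th:set} and~\ref{th:sixteen}, Corollary~\ref{cor:minimal}).
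\end{itemize}
Section~\ref{sec:prelim} reviews STPs, and Sections~\ref{sec:size}--\ref{sec:multiset} present the four results in this order. Section~\ref{sec:rel} compares them with earlier work, and Section~\ref{sec:conc} lists open questions. The longer proofs are in Appendix~\ref{sec:proofs}.

\section{Tuple Patterns and Inference Algorithms}
\label{sec:prelim}

\subsection{Solvable Tuple Patterns}

Let $\Sigma$ be an alphabet containing distinct letters $a$ and $b$. A \emph{tuple pattern} of arity $n$ is a tuple $t=(p_1,\ldots,p_n)$ of words over letters and variables. Its language $\lang(t)$ consists of the tuples obtained by substituting possibly empty words for the variables.

A \emph{step} is an instruction of one of two kinds:
\begin{itemize}
\item remove component $i$ from the left (or right) end of component $j$, where $i\ne j$;
\item remove a specified letter from the left (or right) end of component $j$.
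\end{itemize}
A step \emph{succeeds} on a tuple if the word to be removed is indeed a prefix (or suffix) of component $j$. It changes only that component. A pattern is \emph{solvable} if successful steps turn it into a tuple whose nonempty components are distinct variables. A \emph{CSTP} is a conjunction of STPs of the same arity and denotes the intersection of their languages.

\subsection{Inference Algorithms}

\emph{Data} $M$ is a nonempty finite list of $n$-tuples of words, called \emph{samples}. Its size is the sum of $1+|w|$ over all entries $w$. The $j$-th entries form the $j$-th \emph{column}, which is \emph{empty} if they are all $\epsilon$. A pattern \emph{fits} $M$ if its language contains every sample.

A \emph{run} on $M$ is a sequence of steps that succeeds on every sample and never removes an empty column. A run $\rho$ defines a pattern $t_\rho$. Start from $(x_1,\ldots,x_n)$, and for each step substitute $x_ix_j$, $x_jx_i$, $cx_j$, or $x_jc$ for $x_j$, according to whether it removes component $i$ or a letter $c$, and from which end. Then $\rho$ takes a tuple $s$ to $s'$ if and only if $s=[s'_1/x_1,\ldots,s'_n/x_n]t_\rho$.

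For a maximal run $\rho$, let $\out(\rho)$ be $t_\rho$ with the variables of the finally empty columns erased. Thus $s\in\lang(\out(\rho))$ if and only if $\rho$ succeeds on $s$ and leaves $\epsilon$ in those components. The patterns $\out(\rho)$ are the possible outputs of $\TPinf$; we have only postponed the deletion of empty columns, which take no part in further steps. Their conjunction is $\CTPinf(M)$, whose language we denote by $\cl(M)$.

\begin{theorem}[{\cite[Theorems 2.1, 2.2, 3.1--3.4, 3.9]{STP}}]
\label{th:known}
\leavevmode
\begin{enumerate}
\item Every step of a run decreases the size of the data. Each $\out(\rho)$ is an STP that fits $M$, and its language is minimal among such STPs.
\item If an STP $t$ fits $M$, then $\lang(\out(\rho))\subseteq\lang(t)$ for some maximal run $\rho$. Hence $\cl(M)$ is the least CSTP language containing $M$.
\item Membership and inclusion for STPs are decidable in polynomial time.
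\end{enumerate}
\end{theorem}

\begin{lemma}
\label{lem:count}
Let $S$ be a set of tuples disjoint from $\cl(M)$. If each $\lang(\out(\rho))$ misses at most one element of $S$, then every CSTP with language $\cl(M)$ has at least $|S|$ conjuncts.
\end{lemma}
\begin{proof}
Each conjunct fits $M$, so it misses at most one element of $S$ by Theorem~\ref{th:known}(2).
\end{proof}

\begin{remark}
\label{rem:coding}
We often specify the first two samples over an auxiliary finite alphabet $\Gamma$. Choose distinct words $w_g\in\{a,b\}^*$ ($g\in\Gamma$) of a common length $O(\log|\Gamma|)$. The symbol $g$ stands for $aw_gb$ in the first sample and for $bw_ga$ in the second. This coding preserves and reflects the prefix and suffix relations. The two entries of a column never begin or end with the same letter, so no run removes a letter. \qed
\end{remark}

\section{The Size of the Least CSTP}
\label{sec:size}

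\subsection{A Polynomial Algorithm for Fixed Arity}

\begin{theorem}[upper bound]
\label{th:upper}
Given data $M$ of arity $n$ and size $N\ge2$, a CSTP with language $\cl(M)$ can be computed in time $N^{O(n^2)}$.
\end{theorem}
\begin{proof}
Write the $j$-th component of $t_\rho$ as $l_jx_jr_j$, where the displayed $x_j$ descends from the initial one. The \emph{signature} of $\rho$ records, for each $l_j$ and each $r_j$, the number of occurrences of each variable and the total number of letters. The signature after a step depends only on the step and the signature before it.

Each of these $2n(n+1)$ numbers is at most $N$. This is clear for letters and for variables whose columns are nonempty. The number of occurrences of $x_i$ grows only when column $i$ is removed from another column, and column $i$ is nonempty after such a step. So the bound holds for all variables.

\emph{If two runs with the same signature both succeed on a tuple $s$, they take it to the same tuple $s'$.} Indeed, $(|s_j|)_j=U(|s'_j|)_j+c$, where the matrix $U$ and the vector $c$ are determined by the signature. The matrix $U$ is a product of elementary matrices, hence invertible. So the signature and $s$ determine all $|s'_j|$, and then also the position of the factor $s'_j$ in $s_j$.

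In particular, the signature determines the remaining data, and thus the at most $2n^2$ steps available next. The signatures of runs therefore form a rooted acyclic graph, with edges labeled by steps, whose paths from the root are exactly the runs. It has at most $(N+1)^{2n(n+1)}$ vertices and can be built by graph search. For each edge, select one maximal run through it. (If there is no edge, select the empty run.) Return the conjunction of the outputs of the selected runs.

Suppose $s$ satisfies this conjunction. Every vertex $v$ lies on a selected run, and all selected runs through $v$ arrive there with the same remainder $s_v$ of $s$. For each edge $v\to v'$, its step succeeds on $s_v$ and gives $s_{v'}$. For each sink $v$, the required components of $s_v$ are $\epsilon$. Hence $s\in\lang(\out(\rho))$ for every maximal run $\rho$. The converse inclusion is trivial.
\end{proof}

\subsection{Encoding Choices in Two Samples}

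A column of two-sample data is a pair of words, and we concatenate pairs componentwise. For $1\le h\le k$ and $l\in\{1,2,3\}$, let
\[
A_h=(\mathsf a_h{\diamond},\ \mathsf a_h),\qquad
B_{h,l}=(\mathsf b_{h,l}{\diamond},\ {\diamond}\mathsf b_{h,l}),\qquad
C_h=(\mathsf c_h,\ {\diamond}\mathsf c_h),
\]
where $\mathsf a_h,\mathsf b_{h,l},\mathsf c_h,\diamond$ are distinct symbols of $\Gamma$. A prime exchanges the two words of a pair. We call these $10k$ primed and unprimed pairs \emph{tiles}. For $g\in\N^3$, put
\[
W_h(g)=A_hB_{h,1}^{g_1}B_{h,2}^{g_2}B_{h,3}^{g_3}C_h .
\]
The two words of $W_h(g)$ are equal, so $W_h(g)$ is also the product of the corresponding primed tiles.

\begin{lemma}
\label{lem:tiles}
No tile is a prefix or suffix of another. The factorizations of a product of pairs $W_h(g)$ into tiles are obtained by choosing, for each of these pairs, either its unprimed or its primed factorization.
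\end{lemma}
\begin{proof}
Each word of a tile has exactly one symbol other than $\diamond$, and this symbol determines the tile up to priming. The two versions of a tile are distinct and have the same total length, which gives the first claim. A factorization is likewise determined up to priming. In the first word of $W_h(g)$, consecutive non-$\diamond$ symbols are separated by one $\diamond$. An unprimed tile followed by a primed one would give two, and the opposite order would give none.
\end{proof}

\begin{example}
\label{ex:exp}
Take the columns $A_h,C_h,A'_h,C'_h$ for $h\le k$, and a last column $W_1(0)\cdots W_k(0)\,(\#,\#)$. A maximal run removes either $A_hC_h$ or $A'_hC'_h$ from the last column, for each $h$ in turn. For each of the $2^k$ choices, form the tuple with $a$ at the chosen columns $A_h$ or $A'_h$, with $a^{k-1}$ at the last column, and with $\epsilon$ elsewhere. Only the run making that choice fails on this tuple. By Lemma~\ref{lem:count}, two samples of size $O(k\log k)$ can force $2^k$ conjuncts. \qed
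\end{example}

\subsection{A Matching Lower Bound}

\begin{theorem}[lower bound]
\label{th:lower}
For every $k\ge1$ there is $c_k>0$ with the following property. For infinitely many $N$, there is data $M$ over $\{a,b\}$, of arity $19k+5$ and size $N$, such that every CSTP with language $\cl(M)$ has at least $c_kN^{k(k+1)/3}$ conjuncts.
\end{theorem}

Other arities are reached by adding empty columns. Hence no algorithm improves the exponent in Theorem~\ref{th:upper} by more than a constant factor.

\paragraph{Polynomials.}
Fix $k$, and let $r\ge(2k+1)^k$. Let $\mathcal P$ be the set of rational polynomials $f$ of degree at most $k$ with $f(0),\ldots,f(2k)\in\{0,\ldots,r\}$. A sequence $e_0,\ldots,e_{2k}$ in $\{0,\ldots,r\}$ lists the values of such an $f$ if and only if its differences of order $k+1$ vanish:
\begin{equation}
\label{eq:diff}
\sum_{l=0}^{k+1}(-1)^l\binom{k+1}{l}e_{j+l}=0\qquad(0\le j<k).
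\end{equation}
By Lagrange interpolation, every polynomial $F$ of degree at most $2k$ satisfies
\begin{equation}
\label{eq:lagrange}
F(r)=\sum_{i=0}^{2k}\lambda_iF(i),\qquad
\lambda_i=(-1)^i\binom ri\binom{r-i-1}{2k-i}.
\end{equation}
The $\lambda_i$ are nonzero integers of absolute value at most $r^{2k}$. Expand them in base $-r$:
\[
\lambda_i=\sum_{l=0}^{2k+1}d_{i,l}(-r)^l,\qquad 0\le d_{i,l}<r .
\]
Let $V=\{f(r)\mid f\in\mathcal P\}\subseteq\mathbb Z$ and $q=\lfloor r/(2k+1)^k\rfloor$. The polynomials of degree at most $k$ with coefficients in $\{0,\ldots,q-1\}$ belong to $\mathcal P$ and have distinct values at $r$. So $|V|\ge q^{k+1}$.

\paragraph{The data.}
The first two samples are over $\Gamma$, and all the others are over $\{a\}$. A column is therefore a pair of words together with a vector of natural numbers, which gives its lengths in the unary samples. The unit vectors are called $\alpha_h$ and $\beta_h$ for $h\le k$, and $[Z]$ for each column $Z$ that is not a tile. We call $[Z]$ the \emph{tag} of $Z$. There are four groups of columns, in which $i$ ranges over $0,\ldots,2k$.
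\begin{enumerate}
\item The $10k$ \emph{tiles}. The vector of $A'_h$ is $\alpha_h$, that of $B'_{h,1}$ is $\beta_h$, and the other vectors are zero.
\item The \emph{pickers} $X_i$ and $\bar X_i$. A picker $X$ has the pair $\prod_{h=1}^k\prod_{e=0}^rW_h(g_X(e))$ and the vector $[X]+\sum_h(\alpha_h+2r\beta_h)$, where
\[
g_{X_i}(e)=(r+(-1)^ie,\ 0,\ 0),\qquad g_{\bar X_i}(e)=(r-(-1)^ie,\ e,\ e^2).
\]
\item The \emph{checks} $Y_i$ and $D_j$, where $0\le j<k$. A check $Z$ has an empty pair and the vector
\[
[Z]+\sum_X\mu_Z(X)\Big([X]+r\sum_h\beta_h\Big).
\]
Here $\mu_{Y_i}(X_i)=\mu_{Y_i}(\bar X_i)=1$ and $\mu_{D_j}(X_{j+l})=\binom{k+1}{l}$ for $0\le l\le k+1$. All other values of $\mu$ are zero.
\item The \emph{chain} $H_{2k+1},\ldots,H_0$. The column $H_l$ has an empty pair and the vector
\[
[H_l]+r[H_{l+1}]+\sum_id_{i,l}[Y_i].
\]
The second term is omitted for $l=2k+1$, and $\sum_j[D_j]$ is added for $l=0$.
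\end{enumerate}
There are $19k+5$ columns, and $N=\Theta(r^3)$ for fixed $k$. Informally, each picker chooses one number $e$ for each $h$, the checks enforce~\eqref{eq:diff}, and the chain evaluates~\eqref{eq:lagrange} by Horner's rule.

Call a run \emph{complete} if it reduces $H_0$ to $[H_0]$. For $v\in V^k$, define an integer vector $\delta_v$, indexed by columns, by
\[
\delta_v(B'_{h,2})=2v_h,\qquad \delta_v(B'_{h,3})=-1,\qquad \delta_v(H_0)=\|v\|^2-1,
\]
and zero elsewhere, where $\|\cdot\|$ is the Euclidean norm. A run acts on such a vector by subtracting entries, with negative results allowed.

\begin{lemma}
\label{lem:runs}
No run empties a column. Each complete run has an \emph{outcome} $o\in V^k$ such that, for every $v\in V^k$, its action on $\delta_v$ leaves $\|o-v\|^2-1$ at $H_0$. Every element of $V^k$ is the outcome of a complete maximal run.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
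Let $w(Z)$ be the total length of column $Z$ in all samples except the one for $[H_0]$. For $v\in V^k$, let $s_v$ be the tuple with $a^{\Lambda w(Z)+\delta_v(Z)}$ in position $Z$. Here $\Lambda$ exceeds the absolute value of every entry that arises when a run acts on some $\delta_v$; there are only finitely many runs.

A run succeeds on $s_v$ if and only if no length becomes negative. At each moment, the length at $Z$ is $\Lambda$ times the current $w(Z)$, plus the current entry of $\delta_v$. The current $w(Z)$ is positive unless $Z=H_0$ and the run has become complete. By Lemma~\ref{lem:runs}, a maximal run $\rho$ therefore has $s_v\notin\lang(\out(\rho))$ exactly when it is complete with outcome $v$. Lemma~\ref{lem:count} gives at least $|V|^k\ge q^{k(k+1)}$ conjuncts, and $q=\Omega(N^{1/3})$ for fixed $k$.
\end{proof}

\section{Deciding Whether an Inferred Pattern Is the Least}
\label{sec:conp}

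The bounds above concern data whose least CSTP is large. We now show that, for unbounded arity, it is hard even to recognize that the least CSTP is a single given STP.

\begin{theorem}
\label{th:conp}
The following problems are coNP-complete, even for data $M$ consisting of two samples over $\{a,b\}$.
\begin{enumerate}
\item Given $M$ and an STP $t$ that fits $M$, decide whether $\cl(M)=\lang(t)$.
\item Given $M$, decide whether all possible outputs of $\TPinf(M)$ have the same language.
\item Given $M$ and a tuple $s$, decide whether $s\in\cl(M)$.
\end{enumerate}
\end{theorem}

Two samples are needed, since a single sample is itself an STP.

Let $\varphi$ be a CNF formula with propositional variables $1,\ldots,k$ and $m\ge1$ clauses, each a nonempty set of literals. Define the \emph{key} of a literal by $\kappa(i)=x_i$ and $\kappa(\neg i)=vx_i$. The pattern $t_\varphi$ has the variables $u,v,y,x_1,\ldots,x_k,c_1,\ldots,c_m$ and the following components:
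\begin{itemize}
\item $u$, and the \emph{guard} $uv$;
\item a \emph{selector} $uvx_i$ for each $i\le k$;
\item a \emph{lock} $\kappa(\ell)\,c_j\,\kappa(\ell)$ for each literal $\ell$ of each clause $j$;
\item the \emph{goal} $c_1\cdots c_my$.
\end{itemize}
This pattern is solvable. Removing $u$ from the guard gives $v$, after which the selectors give every $x_i$, the locks give every $c_j$, and the goal gives $y$. Duplicates cancel. The situation changes if the guard has to be preserved.

\begin{lemma}
\label{lem:sat}
Successful steps can take $t_\varphi$ to a tuple in which one component is $y$ and another ends in $uv$ if and only if $\varphi$ is satisfiable.
\end{lemma}

We choose samples that can be reduced in an extra way at exactly those tuples. Let $\Gamma$ consist of the variables of $t_\varphi$ and one more symbol $u'$. Let $M_\varphi$ consist of $\theta_1t_\varphi$ and $\theta_2t_\varphi$, where
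\[
\theta_1=[uu'/u,\ u'v/y],\qquad \theta_2=[vy/v].
\]

\begin{lemma}
\label{lem:extra}
Let $t'$ be obtained from $t_\varphi$ by successful steps. A step that removes a component succeeds on both $\theta_1t'$ and $\theta_2t'$, but not on $t'$, if and only if it removes a component $y$ from the right end of a component ending in $uv$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:conp}]
By Theorem~\ref{th:known}, a negative answer to any of the problems is certified by one or two maximal runs. So all three are in coNP.

For hardness, let $s$ be $t_\varphi$ read as a tuple over $\Gamma$ and coded like the first sample. Then $s\in\lang(t_\varphi)$, and a run on $M_\varphi$ succeeds on $s$ if and only if it succeeds on $t_\varphi$. The reduction of $t_\varphi$ to distinct variables is a maximal run by Lemma~\ref{lem:extra}, so $t_\varphi$ is a possible output of $\TPinf$.

Suppose $\varphi$ is unsatisfiable. By Lemmas~\ref{lem:sat} and~\ref{lem:extra}, every run succeeds on $t_\varphi$. Since $\theta_1$ erases no variable, a column becomes empty only when the corresponding component of the pattern does. Hence the language of every output contains $\lang(t_\varphi)$, and equals it by minimality. All three answers are positive.

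Suppose $\varphi$ is satisfiable. By the same lemmas, some maximal run fails on $t_\varphi$, so its output excludes $s$. All three answers are negative.
\end{proof}

\begin{corollary}
\label{cor:output}
Unless $\mathrm{P}=\mathrm{NP}$, no algorithm computes a CSTP for $\cl(M)$ in time polynomial in the sizes of $M$ and of the smallest such CSTP.
\end{corollary}
\begin{proof}
Run the algorithm on $M_\varphi$ for as long as it would be allowed if $t_\varphi$ were a correct output. If it does not stop, $\varphi$ is satisfiable. If it stops, $\varphi$ is unsatisfiable exactly when every conjunct includes $\lang(t_\varphi)$, which can be tested in polynomial time.
\end{proof}

\begin{remark}
The complement of problem~(3) asks for an STP consistent with two positive samples and one negative sample. Equivalently, it asks whether the three ground clauses $P(s_1)$, $P(s_2)$, and $P(s)\Rightarrow\mathit{false}$ have an STP-model. Both questions are thus NP-complete. \qed
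\end{remark}

\section{Characteristic Data for Conjunctions}
\label{sec:samples}

A learner is a function from finite sets of samples to CSTPs. A finite set $M\subseteq\lang(\gamma)$ is \emph{characteristic} for $\gamma$ if the learner returns a CSTP equivalent to $\gamma$ on every finite $M'$ with $M\subseteq M'\subseteq\lang(\gamma)$. For $\CTPinf$, every STP has characteristic data of at most two samples~\cite[Theorem~3.5 and its proof]{STP}. One more conjunct destroys this property.

\begin{theorem}
\label{th:samples}
For every $k\ge2$, there is a conjunction $\gamma$ of two constant-free STPs, of total size $O(k)$, with the following property. For every $M\subseteq\lang(\gamma)$ with fewer than $2^{k-1}$ samples, some constant-free STP $t$ satisfies $M\subseteq\lang(\gamma\land t)\subsetneq\lang(\gamma)$.
\end{theorem}
\begin{proof}
With $\widetilde x=x_1,\ldots,x_k$ and $\widetilde y=y_1,\ldots,y_k$, let $\gamma$ be
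\[
(\widetilde x,\widetilde y,z,\ x_1y_1,y_1x_1,\ldots,x_ky_k,y_kx_k,\ z^{k-1})\ \land\
(\widetilde x,\widetilde y,z,\ z,z,\ldots,z,z,\ z^{k-1}).
\]
Both conjuncts are solvable, since every variable occurs as a component. In a tuple of $\lang(\gamma)$ we have $x_iy_i=y_ix_i=z$. So each $x_i$ and $y_i$ commutes with $z$, and all components are powers of one word.

For $S\subseteq\{1,\ldots,k\}$, let $t_S$ have distinct variables, beginning with $\widetilde x,\widetilde y$, in all components but the last. Its last component is $(\prod_{i\in S}x_i)(\prod_{i\notin S}y_i)\,w$, with $w$ fresh. This is an STP. A tuple of $\lang(\gamma)$ lies outside $\lang(t_S)$ if and only if this product without $w$ is longer than $z^{k-1}$, that is,
\[
d_S:=\sum_{i\in S}|y_i|+\sum_{i\notin S}|x_i|<|z| .
\]
Some tuple of $\lang(\gamma)$ has $z=a$ and $d_S=0$, so $\lang(\gamma\land t_S)\subsetneq\lang(\gamma)$.

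Distinct sets $S,S'$ of even size differ in at least two indices, and each such index contributes $|z|$ to $d_S+d_{S'}$. Hence each sample lies outside $\lang(t_S)$ for at most one of the $2^{k-1}$ sets of even size. Some $t_S$ therefore fits $M$.
\end{proof}

Consider any learner, efficient or not, that has characteristic data for all CSTPs with at most three conjuncts. Its characteristic data for $\gamma$ must have at least $2^{k-1}$ samples. Otherwise, adding the characteristic data for $\gamma\land t$ would force it to return two different languages on the same input. Likewise, the fixed-point procedure of~\cite[Theorem~3.7]{STP} adds one sample per iteration. It thus needs at least $2^{k-1}$ iterations for the constant function $\mathcal F\equiv\lang(\gamma)$, whichever counterexamples its oracle returns.

\section{Multiset and Set Patterns}
\label{sec:multiset}

In the multiset version of STPs~\cite[Section~4.2]{STP}, components are multisets and concatenation is multiset union. A step succeeds when the removed component or letter is contained in the target. The set version reads concatenation as disjoint union, so its languages are the multiset languages restricted to tuples of sets.

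A constant-free pattern is now a matrix over $\N$, with a row for each component and a column for each variable. A step subtracts one row from another and must keep all entries nonnegative. A square matrix of determinant $\pm1$ is solvable if and only if it can be reduced to a permutation matrix. It can be reduced to the identity if and only if it is a product of \emph{elementary matrices} $I+E_{ij}$, where $i\ne j$ and $E_{ij}$ is a matrix unit.

\subsection{Solvability}

\begin{theorem}
\label{th:set}
Solvability of multiset tuple patterns, and of set tuple patterns, is NP-complete. It remains so for square $0/1$ matrices of determinant $\pm1$.
\end{theorem}
\begin{proof}
Every nontrivial step shortens the pattern, so the problem is in NP. We reduce from the NP-complete problem of partitioning the edges of a cubic graph $(V,E)$ into three perfect matchings~\cite{Holyer}. The variables are the vertices, the edges, and $z_1,z_2,z_3,w_1,w_2,w_3,p$. The rows are the sets
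\begin{gather*}
S_e=\{e,u,v\}\quad(e=uv\in E),\qquad U_v=\{p,v\}\quad(v\in V),\\
T_i=V\cup E\cup\{z_i\},\qquad K_i=E\cup\{z_i,w_i\}\quad(i=1,2,3),\qquad K=E\cup\{w_1,w_2,w_3,p\}.
\end{gather*}
The matrix is square. As vectors, $K-\sum_iK_i+\sum_iT_i-\sum_eS_e=p$. From $p$, integer combinations of rows give in turn all $v$, $e$, $z_i$, and $w_i$. So the determinant is $\pm1$.

Given a partition $E_1,E_2,E_3$, subtract the rows $S_e$ with $e\in E_i$ from $T_i$, and then $T_i$ from $K_i$. This leaves $K_i=E_i\cup\{w_i\}$. Subtracting these three rows from $K$ leaves $\{p\}$. Now $U_v$, $S_e$, $T_i$, and $K_i$ reduce in turn to $\{v\}$, $\{e\}$, $\{z_i\}$, and $\{w_i\}$.

Conversely, follow a solving sequence up to the first step that changes some $S_e$ or $U_v$. Until then, by induction, $z_i\in T_i$, $w_i\in K_i$, and $p\in K$, and only the following steps are possible.
\begin{itemize}
\item Some $S_e$ is subtracted from $T_i$.
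\item $T_i$ is subtracted from $K_i$. This happens at most once, and only when $T_i$ has no vertex left. It leaves $K_i=E_i\cup\{w_i\}$ for a perfect matching $E_i$.
\item $K_i$ is subtracted from $K$. This requires that $K_i$ has lost $z_i$.
\end{itemize}
The only row that can then be contained in a different row $S_e$ or $U_v$ is $K=\{p\}$. Hence $E_1,E_2,E_3$ partition $E$.
\end{proof}

The loss of minimality observed in~\cite{STP} therefore cannot be repaired efficiently.

\begin{corollary}
\label{cor:minimal}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds, for given multiset or set data, a pattern whose language is minimal among the solvable patterns that fit the data.
\end{corollary}

\subsection{Fixed Arity with Binary Multiplicities}

For a matrix of fixed dimensions with entries in unary, only polynomially many matrices are reachable, so solvability is in P. This changes when multiplicities are written in binary.

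\begin{theorem}
\label{th:sixteen}
For $16\times16$ matrices over $\N$ of determinant $1$, with entries in binary, it is NP-complete to decide solvability. It is also NP-complete to decide whether such a matrix is a product of elementary matrices $I+E_{ij}$.
\end{theorem}

The proof reduces from quadratic congruences. Two rows compete for one coordinate of a third row, which thereby commits to a number $y$. Subtracting that row $x$ times then produces the product $xy$.

\section{Related Work}
\label{sec:rel}

\subsection{Learning from Positive Samples}

The closest work is that of Kobayashi et al.~\cite{STP}, from which we take the definitions and Theorem~\ref{th:known}. They note that $\CTPinf$ takes exponential time, prove that CSTPs are identifiable in the limit without bounding the number of samples, and show that multiset reduction is not confluent. We know of no published lower bounds for the problems studied here, and of no earlier polynomial algorithm for the least CSTP at fixed arity.

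For classical patterns, consistency with positive and negative samples is $\Sigma^p_2$-complete~\cite{KoTzeng}. Fernau et al.~\cite{Fernau} relate the cost of finding a minimal pattern to the cost of membership. In Theorem~\ref{th:conp}, by contrast, membership, inclusion, and finding a minimal pattern are all easy. Theorem~\ref{th:samples} is a lower bound on Angluin's tell-tale sets~\cite{Angluin}, and the passage to arbitrary learners is the usual union argument for characteristic sets~\cite{Higuera}. Exponential gaps in both directions between a set of samples and its least conjunctive description are known for Horn formulas~\cite{KKS}.

Two classical ideas enter Section~\ref{sec:size}. Keeping one path per transition follows the construction of test sets for regular languages~\cite{KRJ}. Squaring a large number by evaluation and interpolation is the idea of Toom's multiplication algorithm~\cite{Toom}.

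\subsection{Nielsen Reduction and Matrix Semigroups}

The steps of $\TPinf$ are Nielsen transformations that keep all words positive. Avenhaus and Madlener~\cite{AM} simulated deterministic computation by Nielsen reduction to prove P-completeness, and our locks are in the same spirit. The nondeterminism in Lemma~\ref{lem:sat} comes from preserving the guard.

Every $2\times2$ matrix over $\N$ of determinant $1$ is a product of elementary matrices, whereas in dimension three there are infinitely many indecomposable matrices~\cite{Rivat}. Bell et al.~\cite{BFRS} study primality and factorization of nonnegative integer matrices of low dimension. Membership in subsemigroups of $\mathrm{GL}_2(\mathbb Z)$ is NP-complete when the generators are part of the input~\cite{BHP}. In Theorem~\ref{th:sixteen} the generators are the fixed, standard ones. Its proof obtains a square from divisibility by $x$ and $x+1$, a device known from arithmetic with addition and divisibility~\cite{Lipshitz}.

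\section{Conclusions}
\label{sec:conc}

The least CSTP can be computed in polynomial time for every fixed arity $n$, and the best possible exponent is $\Theta(n^2)$. For unbounded arity, small characteristic data do not extend to conjunctions. Unless $\mathrm{P}=\mathrm{NP}$, efficient inference of minimal patterns does not extend to conjunctions, multisets, or sets. These are worst-case statements and do not conflict with the experiments in~\cite{STP}.

We leave open (i) the optimal exponent for a fixed number of samples, since Theorem~\ref{th:lower} uses $\Theta(n)$ of them, and (ii) the least dimension in which Theorem~\ref{th:sixteen} holds.

\appendix
\section*{Appendix}
\section{Proofs}
\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:size}}

\begin{proof}[Proof of Lemma~\ref{lem:runs}]
\emph{Possible steps.} Order the columns as they were listed. Initially, a column contains only its own tag and tags of earlier columns. By induction, every tagged column keeps its own tag. It could lose the tag only through the removal of a later column, and that column has a tag which it lacks.

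So a tagged column can be removed only from a column that initially contains its tag. A tile can be removed only from a column with a nonempty pair, and not from another tile (Lemma~\ref{lem:tiles}). Hence tiles never change, pickers lose only tiles, and checks lose only pickers. A chain column $H_l$ loses only checks and $H_{l+1}$. In particular, no column becomes empty.

\emph{Pickers.} A picker can be removed from a check only when its pair is empty and its $\alpha_h$-coordinates are zero. It cannot change afterwards. The tiles removed from it form a factorization of its initial pair that uses each $A'_h$ exactly once. By Lemma~\ref{lem:tiles}, for each $h$ there is exactly one $e$ for which $W_h(g_X(e))$ is primed. Call this number $e_{i,h}$ for $X_i$ and $\bar e_{i,h}$ for $\bar X_i$. The remaining vectors are
\[
[X_i]+\sum_h\big(r-(-1)^ie_{i,h}\big)\beta_h,\qquad
[\bar X_i]+\sum_h\big(r+(-1)^i\bar e_{i,h}\big)\beta_h .
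\]
The corresponding entries of $\delta_v$ have become $0$ and
\[
\eta_i=\sum_h\big(\bar e_{i,h}^{\,2}-2v_h\bar e_{i,h}\big).
\]

\emph{Checks.} A check $Z$ can be removed from a chain column only when its vector is $[Z]$, and it cannot change afterwards. Each picker $X$ has then been removed from it exactly $\mu_Z(X)$ times. The $\beta_h$-coordinate of $Y_i$ vanishes exactly when $e_{i,h}=\bar e_{i,h}$. That of $D_j$ vanishes exactly when $(e_{i,h})_i$ satisfies the $j$-th equation of~\eqref{eq:diff}. At that point the entry of $\delta_v$ is $-\eta_i$ at $Y_i$ and $0$ at $D_j$.

\emph{The chain.} Fix a complete run and $v\in V^k$. If the run never removes $Y_i$, let $\eta_i$ be an arbitrary integer. Define a linear functional $\phi$ on the span of the check and chain tags by $\phi[Y_i]=-\eta_i$, $\phi[D_j]=0$, and
\[
\phi[H_l]=\delta_v(H_l)-r\,\phi[H_{l+1}]+\sum_id_{i,l}\eta_i ,
\]
where the middle term is omitted for $l=2k+1$. For each chain column, the entry of $\delta_v$ initially equals $\phi$ of its vector, and every step preserves this equality. The final entry at $H_0$ is therefore
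\[
\phi[H_0]=\|v\|^2-1+\sum_i\lambda_i\eta_i .
\]
This entry cannot depend on an arbitrary choice, and every $\lambda_i$ is nonzero. So the run removes every $Y_i$. It also removes every $D_j$, because $H_0$ is the only chain column containing $[D_j]$.

Hence there are $f_1,\ldots,f_k\in\mathcal P$ with $e_{i,h}=\bar e_{i,h}=f_h(i)$. Put $o=(f_1(r),\ldots,f_k(r))$. Applying~\eqref{eq:lagrange} to $f_h^2-2v_hf_h$, which has degree at most $2k$, shows that the final entry is
\[
\|v\|^2-1+\sum_h(o_h^2-2v_ho_h)=\|o-v\|^2-1 .
\]

\emph{All outcomes occur.} Given $f_1,\ldots,f_k\in\mathcal P$, remove all tiles from $X_i$ and $\bar X_i$, priming exactly the factors with $e=f_h(i)$. This uses at most $2r$ units of $\beta_h$. Then reduce each check to its tag, and finally do the same for $H_{2k+1},\ldots,H_0$ in this order. Each of these columns is its own tag plus the sum of the columns to be removed, so all steps succeed. Any maximal extension of this run has outcome $(f_h(r))_h$.
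\end{proof}

\subsection{Proofs for Section~\ref{sec:conp}}

\begin{proof}[Proof of Lemma~\ref{lem:sat}]
Given a satisfying assignment, remove $uv$ from the selector of each true variable and $u$ from that of each false variable. This yields the keys of all true literals. For each clause $j$, reduce the lock of a true literal to $c_j$, and remove $c_1,\ldots,c_m$ from the goal. The goal is now $y$, and the guard is still $uv$.

Conversely, consider a sequence of steps that reaches a tuple as in the statement. We ignore steps that remove $\epsilon$. Every component is always a factor of its initial value.

Call a selector \emph{fresh} until it first changes. While selector $i$ is fresh, every other component contains an even number of occurrences of $x_i$. This holds initially, and it is preserved because $uvx_i$ is not a factor of any other component. So the first change of selector $i$ removes a word without $x_i$, which must be the prefix $uv$ or $u$. Declare $i$ false if $u$ is removed, and true otherwise, including when the selector stays fresh. A selector that changes thus first becomes the key of a true literal.

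It follows that no selector ever ends in $uv$. The component that finally ends in $uv$ is therefore the guard, which never changes. Only the guard and the fresh selectors contain $uv$, so they can be removed only in the first change of a selector.

Let $K$ consist of $u$, the keys of the true literals, and the $c_j$ of the satisfied clauses. No word of $K$ is a prefix or suffix of another. Removing a word of $K^*$ from either end of a word of $K^*$ therefore leaves a word of $K^*$. We claim that every component other than the guard and the fresh selectors is always
\begin{enumerate}
\item[(a)] a word of $K^*$; or
\item[(b)] the lock of a false literal, with value $x_ic_jx_i$ if $i$ is false, and with value $vx_ic_jvx_i$ or $vx_ic_jv$ if $i$ is true; or
\item[(c)] the goal, with value $c_{j+1}\cdots c_my$, where clauses $1,\ldots,j$ are satisfied.
\end{enumerate}
This holds initially, and the first change of a selector preserves it. A word of form (b) or (c) is not a factor of any other component, so every other step removes a word of $K^+$. Such a step preserves (a) and (c). Among the words in (b), none has a prefix in $K^+$. The only suffix in $K^+$ is the last $x_i$ of $vx_ic_jvx_i$, because no word of $K$ ends in $v$. So (b) is preserved as well.

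Only the goal contains $y$. When it equals $y$, all clauses are satisfied by (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extra}]
Let the step remove the component $p$ from the component $q$. The $\theta_1$-images of the variables begin with distinct symbols. So if $\theta_1p$ is a prefix of $\theta_1q$, then $p$ is a prefix of $q$.

Suppose that $\theta_hp$ is a suffix of $\theta_hq$ for $h=1,2$, but $p$ is not a suffix of $q$. Comparing lengths shows that $q$ is not a suffix of $p$ either. Reading from the right, $p$ and $q$ first differ at two variables whose $\theta_1$-images end in the same symbol. These must be $v$ and $y$. Since $y$ occurs only at the end of the goal, they are the last variables of $p$ and $q$.

If $q$ ends in $y$, then $\theta_2p$ contains $v$ and $\theta_2q$ does not, which is impossible. So $p$ ends in $y$ and $q$ ends in $v$. Then $\theta_1q$ ends in $u'v$, so $q$ ends in $uv$ and $\theta_1q$ ends in $uu'v$. If $p\ne y$, then $\theta_1p$ would end in $c_mu'v$. Hence $p=y$.

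Conversely, $\theta_1y=u'v$ is a suffix of $\theta_1(uv)=uu'v$, and $\theta_2y=y$ is a suffix of $\theta_2(uv)=uvy$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:multiset}}

\subsubsection{Minimal Patterns}

\begin{proof}[Proof of Corollary~\ref{cor:minimal}]
Let $t$ be given by an $n\times n$ $0/1$ matrix $A$ of determinant $\pm1$. For each column of $A$, take the sample with $\{a\}$ where that column has $1$ and $\emptyset$ elsewhere. Add the sample $(\emptyset,\ldots,\emptyset)$. Clearly $t$ fits this data. Let $t'$ be a minimal solvable pattern that fits it. We show that $t$ is solvable if and only if $t'$ equals $t$ up to renaming, so that Theorem~\ref{th:set} applies. The ``if'' direction is trivial.

The pattern $t'$ is constant-free because of the last sample, and has at most $n$ variables because it is solvable. Its matrix $A'$ satisfies $A=A'\Theta$ for a matrix $\Theta$ over $\N$. So $\lang(t)\subseteq\lang(t')$, and $A'$ and $\Theta$ are nonsingular $n\times n$ matrices. No row of $\Theta$ is zero, so $A'$ is a $0/1$ matrix.

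If $t$ is solvable, minimality gives $\lang(t')=\lang(t)$. Each column of $A'$ describes a tuple of sets in this language, so $A'=A\Theta'$ with $\Theta'$ over $\N$. Then $\Theta'\Theta=I$, which forces $\Theta$ to be a permutation matrix.
\end{proof}

\subsubsection{Fixed Dimension}

We use the following NP-complete problem~\cite{MA}. Given integers $0\le\alpha<\beta$ and $\gamma\ge1$ in binary, is there $\xi$ with $1\le\xi\le\gamma$ and $\xi^2\equiv\alpha\pmod\beta$?

Put $B=\beta\gamma$, $X=B+\gamma$, and $Q=\beta X^2$. With unit vectors $e,u,v,s_1,s_2$, define
\begin{align*}
r_1&=e, & r_5&=Xe+Xu+s_2,\\
r_2&=e+u+v, & r_6&=Xu+Qv+s_1+s_2,\\
r_3&=e+u, & r_7&=\beta v,\\
r_4&=Xe+(X+1)u+Xv+s_1, & r_8&=X(X+1)u+(\alpha+\gamma Q)v+Xs_1+(X+1)s_2 .
\end{align*}
Let $\prec$ be the partial order with $1,2\prec4$, with $1,3\prec5$, and with $i\prec8$ for all $i<8$. A step is \emph{ordered} if it subtracts row $i$ from row $j$ with $i\prec j$. Ordered steps never make any of the first seven rows zero.

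\begin{lemma}
\label{lem:ordered}
Ordered steps can reduce $r_8$ to zero if and only if the congruence has a solution $\xi$ with $1\le\xi\le\gamma$.
\end{lemma}
\begin{proof}
Only rows with $e$-coordinate zero can be subtracted from $r_8$. Once rows 4 and 5 have this property, they cannot change. Their possible values at that point are
\[
(y+1)u+yv+s_1\quad\text{and}\quad(X-y')u+s_2\qquad(0\le y,y'\le X).
\]
Suppose $r_8$ is reduced to zero using $x$ copies of row 4 and $z$ copies of row 7. The coordinates $s_1$ and $s_2$ force $X-x\ge0$ copies of row 6 and $x+1$ copies of row 5. The coordinates $u$ and $v$ then vanish if and only if
\[
x(y+1)=(x+1)y',\qquad xy+z\beta=\alpha+(x-B)Q .
\]
Since $\alpha<Q$, the second equation gives $x\ge B$. By the first, $x+1$ divides $y+1$. As $y+1\le2B+1<2(x+1)$, we get $y=x$. The case $x=B$ is impossible because $B^2>\alpha$. So $\xi=x-B$ lies in $\{1,\ldots,\gamma\}$, and $\xi^2\equiv x^2\equiv\alpha\pmod\beta$.

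Conversely, given $\xi$, take $x=y=y'=B+\xi$. The second equation determines an integer $z$, which is nonnegative because $Q\ge x^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sixteen}]
\emph{Membership in NP.} Let the \emph{class} of a row be the number of binary digits of its sum. Only polynomially many steps of a reduction can lower a class. Any other step subtracts a row from one of strictly higher class. So a stretch of such steps, from $A$ to $A'$, satisfies $A=UA'$ for a matrix $U$ over $\N$ that is unitriangular once the rows are sorted by class. No row of $A'$ is zero, so the entries of $U$ are bounded by the largest entry of $A$. Conversely, any such equation with $A'\ge0$ is realized by steps, treating the rows in increasing order of class. It suffices to guess the matrices at the ends of the stretches, together with the matrices $U$.

\emph{The reduction.} Let $L$ be the sum of all entries of $r_1,\ldots,r_8$. Add unit vectors $\tau_1,\ldots,\tau_8,g,p,q$, for a total of sixteen. The sixteen rows are
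\begin{gather*}
R_j=r_j+\tau_j+L^j\sum_{i\prec j}\tau_i\quad(1\le j\le8),\qquad
G=g+L^8\sum_{i=1}^8\tau_i,\\
H=p+G-R_8+L\sum_{i<8}R_i,\qquad
p+q,\qquad q+c\quad(c\in\{e,u,v,s_1,s_2\}).
\end{gather*}
The row $H$ is nonnegative, since each of the five old coordinates is positive in some $r_i$ with $i<8$. Integer row operations turn $H$ into $p$, the last six rows into $q$ and the five vectors $c$, each $R_j$ into $\tau_j$, and $G$ into $g$. Order the columns so that this result is the identity matrix. The determinant is then $1$.

\emph{Suppose the congruence has a solution.} Perform the at most $L$ ordered steps of Lemma~\ref{lem:ordered} on the rows $R_j$. A row subtracted from $R_j$ contains only those $\tau_i$ with $i\prec j$, each at most $L^{j-1}$ times, so all steps succeed. Let $R'_j$ be the resulting rows. The old coordinates of $R'_8$ vanish, so we can replace $G$ by $G'=G-R'_8$. Now
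\[
H=p+G'+\Big(L\sum_{i<8}R_i-(R_8-R'_8)\Big).
\]
The vector $R_8-R'_8$ is a sum of at most $L$ intermediate values of the first seven rows. For $i<8$, both $R_i$ and its difference from any of its intermediate values are $\N$-combinations of $R'_1,\ldots,R'_7$. So the expression in parentheses is such a combination too, and $H$ can be reduced to $p$. This releases $q$ and then the five old unit vectors. After these are subtracted, $R'_1,\ldots,R'_8,G'$ form a nonnegative unitriangular matrix on $\tau_1,\ldots,\tau_8,g$. Hence the whole matrix reduces to the identity.

\emph{Suppose the matrix is solvable.} Follow a solving sequence up to the first step that changes one of the six rows containing $q$. Until then, by induction, the current $R_j$ contains $\tau_j$, the current $G$ contains $g$, and the current $H$ contains $p$. Also, only the following steps are possible: ordered steps among the $R_j$, subtraction from $G$ of some $R_j$ whose old coordinates vanish, and subtraction from $H$ of $G$ or some $R_j$. The first step that changes a row containing $q$ must therefore subtract $H=p$ from $p+q$.

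Assume that the old coordinates of $R_8$ have not vanished by then, so that $G$ is unchanged. The initial rows $R_1,\ldots,R_8,G$ are linearly independent, and the current rows $R_j$ and the vector $H-p$ stay in their span. Consider the coefficient of the initial $R_8$. It is $1$ in the current $R_8$, and $0$ in $G$ and in the other current $R_j$. In $H-p$ it starts at $-1$ and cannot increase. This contradicts $H=p$. So ordered steps reduce $r_8$ to zero, and the congruence has a solution by Lemma~\ref{lem:ordered}.

Thus the matrix is a product of elementary matrices if the congruence has a solution, and is not solvable otherwise. Both problems are therefore NP-hard.
\end{proof}

\end{document}
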